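\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\X}{\bm{X}_n}
\newcommand{\XXi}{(\bm{X}_n^T\bm{X}_n)^{-1}}
\newcommand{\bn}{\bm{\beta}_n}
\newcommand{\bh}{\hat{\bm{\beta}}_n}
\newcommand{\bo}{\bm{\beta}_{0n}}
\newcommand{\gn}{\bm{\gamma}_n}
\newcommand{\Z}{\bm{Z}_n}
\newcommand{\mun}{\bm{\mu}_n}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\supn}[1]{\|#1\|_\infty}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\title{A Short Proof of the Conditions for High-Dimensional\\
Posterior Consistency under $g$-Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SKG} characterized posterior consistency in the sup norm for the
non-hierarchical, empirical Bayesian and hyper-$g$ versions of the
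$g$-prior model, with the number of regressors allowed to be proportional
to the sample size. For the Zellner-Siow prior they gave a sufficient
condition. We prove all four theorems by one short, elementary argument.
When $g$ is learned from the data, it uses only an upper bound on the
posterior mean of $1/(g+1)$ and a lower bound on its posterior median.
The argument also shows that the Zellner-Siow condition is
\emph{necessary}, which those authors left open.
\end{abstract}

\section{Introduction}

The $g$-prior of \citet{Z86} is a standard tool in Bayesian linear
regression. It moves the least squares estimate a fraction $1/(g+1)$ of
the way toward the prior mean. The value of $g$ may be fixed in advance,
estimated by marginal maximum likelihood \citep{GF}, or given a hyperprior
\citep{ZS,LPMCB}. Each choice raises the frequentist question of whether
the posterior concentrates at the true coefficients as the sample size $n$
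grows.

For a growing number $p_n$ of regressors, \citet{G99} and \citet{B11}
studied asymptotic normality of the posterior, and \citet{ADLBS} gave
sufficient conditions for consistency under shrinkage priors. Consistency
of model selection under mixtures of $g$-priors is a separate question,
treated by \citet{LPMCB} and \citet{SC}, among others. Our subject is the
work of \citet{SKG}, hereafter SKG, who found exact conditions for
consistency in the $\ell_\infty$ norm when $p_n/n\to\alpha\in[0,1)$ and
the error variance is unknown. Their proof is the only one we know. It
uses twenty-one lemmas and a separate case analysis for each model, along
with noncentral chi-square moments, Mills' ratio, Stirling's formula and
exponential bounds for beta tails.

Our proof uses five short lemmas and assumes none of the results of SKG.
It differs from theirs in three respects. First, a reflection separates
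the center of the posterior from its spread whatever the posterior law of
$g$, so one criterion serves all four models. Second, we write the
subsequence condition of SKG as a single limit, which removes the case
analyses. Third, we do not approximate any posterior integral over $g$.
We need only a bound on the mean of $s=1/(g+1)$ and a bound on its median,
and both follow from monotonicity. The Zellner-Siow prior then requires
one additional derivative, and we obtain necessity together with
sufficiency.

Several ingredients come from earlier work. The conditions themselves,
their reading in terms of center and spread, and the Borel-Cantelli
treatment of the data are due to SKG, who also use a monotone weight to
compare beta integrals in their Lemma~17. The parametrization by $s$ is
familiar from minimax shrinkage estimation \citep{S71}, and our bound on
the mean is a variant of one in that literature
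\citep[Lemma~2.2]{MS}. The Gaussian devices in Lemma~\ref{lem:gauss} are
classical: symmetrization, the one-dimensional case of the inequality of
\citet{A55}, and the comparison of a square with a disc, a sharper form of
which appears in \citet{P49}.

Section~2 sets up the model, gives the general criterion and applies it to
nonrandom $g$. Section~3 shows that the mean and median bounds determine
when consistency holds, and treats the empirical Bayesian model.
Sections~4 and~5 treat the hyper-$g$ and Zellner-Siow priors, and
Section~6 is a summary. Theorems~1--4 are numbered as in SKG. Proofs not
given in the text are in the Appendix.

\section{Non-Hierarchical Model}

Let $\bm{Y}_n=\X\bn+\bm{e}_n$, where $\X$ is a nonrandom $n\times p_n$
matrix of full column rank. We work under the assumptions of SKG:
\begin{itemize}
\item[(A1)] $\bm{e}_n\sim N_n(\bm{0},\sigma^2\bm{I}_n)$.
\item[(A2)] $p_n$ is nondecreasing, $1\le p_n<n$, and
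$p_n/n\to\alpha\in[0,1)$.
\item[(A3)] All eigenvalues of $n\XXi$ lie in a fixed interval
$[\lmin,\lmax]\subset(0,\infty)$.
\end{itemize}
Given $g\ge0$, the prior is
\[
\bn\mid\sigma^2,g\sim N_{p_n}\big(\gn,\,g\sigma^2\XXi\big),\qquad
\pi(\sigma^2)\propto(\sigma^2)^{-a/2-1}e^{-b/(2\sigma^2)},
\]
with $\gn$ nonrandom, $a\in\mathbb{R}$ and $b\ge0$. Let $\bh$ be the least
squares estimator and $S_n$ the residual sum of squares, and put
\[
s=\frac1{g+1},\qquad m_n=n+a,\qquad
F_n=\frac{\|\X(\bh-\gn)\|_2^2}{S_n+b}.
\]
Throughout, $n$ is large enough that $m_n>p_n$. The formulas of SKG have
$n+a-2$ in place of $m_n$. Since we allow every real $a$, both conventions
are covered.

We recall the conjugate calculation. Given $(\sigma^2,s)$, the statistics
$\bh$ and $S_n$ are independent, with laws
$N_{p_n}(\gn,s^{-1}\sigma^2\XXi)$ and $\sigma^2\chi^2_{n-p_n}$. Their joint
density times $\pi(\sigma^2)$ is proportional to
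\[
s^{p_n/2}(\sigma^2)^{-m_n/2-1}
\exp\left\{-\frac{(S_n+b)(1+sF_n)}{2\sigma^2}\right\}.
\]
Hence the marginal likelihood of $s$ is proportional to
\begin{equation}\label{eq:lik}
L_n(s)=s^{p_n/2}(1+sF_n)^{-m_n/2},\qquad 0<s\le1,
\end{equation}
and, conditionally on the data,
\begin{equation}\label{eq:post}
\begin{aligned}
V_n:=(S_n+b)(1+sF_n)/\sigma^2\mid s&\sim\chi^2_{m_n},\\
\bn\mid\sigma^2,s&\sim
N_{p_n}\big(s\gn+(1-s)\bh,\,(1-s)\sigma^2\XXi\big).
\end{aligned}
\end{equation}
The four models differ only in the posterior law of $s$. In the
non-hierarchical model, $g=g_n$ is a given constant and this law is a point
mass. In every model, $P_n$ and $E_n$ denote posterior probability and
expectation.

\begin{defn}
Let $P_0$ be the law of the data sequence when $\bn=\bo$ and
$\sigma^2=\sigma_0^2>0$. \emph{Posterior consistency} means that
$P_n(\supn{\bn-\bo}>\epsilon)\to0$ a.s.$(P_0)$ for each $\epsilon>0$.
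\end{defn}

It is enough to consider rational $\epsilon$. Thus consistency says that,
for almost every data sequence, $\supn{\bn-\bo}\to0$ in posterior
probability. The conditions will involve
\[
d_n=\supn{\gn-\bo},\qquad D_n=\|\gn-\bo\|_2^2,\qquad \ell_n=\log(2p_n).
\]
Note that $d_n^2\le D_n$ and $\ell_n/n\to0$. The first lemma contains all
that we need about the data.

\begin{lem}\label{lem:data}
Let $r_n=\|\X(\bh-\bo)\|_2^2/n$. With $P_0$-probability one,
\begin{equation}\label{eq:limits}
\supn{\bh-\bo}\to0,\qquad \frac{S_n+b}{n}\to(1-\alpha)\sigma_0^2,\qquad
r_n\to\alpha\sigma_0^2,
\end{equation}
and, for some constant $C$ and all large $n$,
\begin{equation}\label{eq:compare}
0<F_n\le C(D_n+r_n),\qquad D_n\le C(F_n+r_n).
\end{equation}
\end{lem}

\begin{proof}
The coordinates of $\Z\sim N_{p_n}(\bm{0},n\XXi)$ have variance at most
$\lmax$, so the union bound gives
\begin{equation}\label{eq:tail}
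P(\supn{\Z}>t)\le 2p_ne^{-t^2/(2\lmax)},\qquad t>0.
\end{equation}
Under $P_0$, the vector $\bh-\bo$ has the law of $\sigma_0\Z/\sqrt n$,
while $S_n/\sigma_0^2\sim\chi^2_{n-p_n}$ and
$nr_n/\sigma_0^2\sim\chi^2_{p_n}$. For $1\le k\le n$ we have
$E(\chi^2_k-k)^4=12k(k+4)\le60n^2$, whence
$P(|\chi^2_k-k|>\epsilon n)\le60\epsilon^{-4}n^{-2}$. The Borel-Cantelli
lemma now yields \eqref{eq:limits}.

Next let $T_n=\|\X(\bh-\gn)\|_2^2$, which is almost surely positive. By
(A3) and the inequality
$\|\bm{u}+\bm{v}\|_2^2\le2\|\bm{u}\|_2^2+2\|\bm{v}\|_2^2$,
\[
T_n/n\le 2D_n/\lmin+2r_n,\qquad D_n/\lmax\le 2T_n/n+2r_n.
\]
These give \eqref{eq:compare}, because $(S_n+b)/n$ has a positive finite
limit.
\end{proof}

From now on we fix a data sequence satisfying \eqref{eq:limits} and
\eqref{eq:compare}, so that the only remaining randomness is that of the
posterior. By \eqref{eq:post}, the posterior of $\bn$ is a location-scale
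mixture of normal laws. The next lemma says when such a mixture
concentrates at zero.

\begin{lem}\label{lem:gauss}
Let $\Z\sim N_{p_n}(\bm{0},n\XXi)$ be independent of a random pair
$(\mun,\tau_n)\in\mathbb{R}^{p_n}\times[0,\infty)$. Then
$\supn{\mun+\tau_n\Z}\to0$ in probability if and only if $\supn{\mun}\to0$
and $\tau_n^2\ell_n\to0$ in probability.
\end{lem}

Applied to \eqref{eq:post}, this gives the criterion used for all four
models.

\begin{lem}\label{lem:criterion}
Whatever the posterior law of $s$ on $(0,1]$, we have
$\supn{\bn-\bo}\to0$ in posterior probability if and only if
\begin{equation}\label{eq:criterion}
s\,d_n\to0\qquad\text{and}\qquad s(1-s)D_n\ell_n/n\to0
\end{equation}
in posterior probability.
\end{lem}

The first theorem is the special case $s=1/(g_n+1)$.

\begin{thm}\label{thm:fixed}
The non-hierarchical model has a consistent posterior if and only if
\[
\frac{\supn{\gn-\bo}}{g_n+1}\to0\qquad\text{and}\qquad
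\frac{g_n\log(2p_n)}{(g_n+1)^2\,n}\,\|\gn-\bo\|_2^2\to0.
\]
\end{thm}

\subsection{Interpretations and Implications}

SKG state Theorem~\ref{thm:fixed} with $\log p_n$ in place of
$\log(2p_n)$. For $p_n\ge2$ these differ by a factor of at most two. As
$p_n$ is nondecreasing, the two statements agree unless $p_n\equiv1$, and
in that case the change is needed. Indeed, take $p_n=1$, $\gn-\bo=n^2$ and
$g_n+1=n^3$. The first condition holds and $\log p_n=0$. But the second
expression in Theorem~\ref{thm:fixed} tends to $\log2$, so the posterior is
inconsistent.

\section{Empirical Bayesian Model}

For the three models in which $g$ is learned from the data, the condition
for consistency is
\begin{equation}\label{eq:star}
\frac{\alpha\,\supn{\gn-\bo}}{1+\|\gn-\bo\|_2^2}
=\frac{\alpha\,d_n}{1+D_n}\to0.\tag{$\star$}
\end{equation}
The condition of SKG is that $\alpha=0$, or that no subsequence $k_n$ has
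both $D_{k_n}\to A\in(0,\infty)$ and $d_{k_n}\not\to0$. This is equivalent
to \eqref{eq:star}. Such a subsequence clearly prevents
$d_n/(1+D_n)\to0$. Conversely, suppose $d_n/(1+D_n)\ge\epsilon>0$ for
infinitely many $n$. Since $d_n^2\le D_n$, these $n$ satisfy
$d_n\ge\epsilon$ and $\epsilon^2\le D_n\le\epsilon^{-2}$, and compactness
supplies the subsequence.

The following lemma reduces each remaining theorem to two inequalities.

\begin{lem}\label{lem:two}
Suppose that, for some constant $K$ and all large $n$,
\begin{align}
E_n(sF_n)&\le Kp_n/n,\label{eq:mean}\\
P_n(s\ge\eta_n)&\ge\frac12,\qquad\text{where }
\eta_n=\frac{\alpha}{10(1+F_n)}.\label{eq:median}
\end{align}
Then $\supn{\bn-\bo}\to0$ in posterior probability if and only if
\eqref{eq:star} holds.
\end{lem}

The empirical Bayesian model of \citet{GF} sets $s$ equal to the maximizer
of \eqref{eq:lik}. Since $L_n'(s)$ has the sign of $p_n-(m_n-p_n)sF_n$, the
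maximizer is
\begin{equation}\label{eq:eb}
\hat s_n=\min\left\{1,\ \frac{p_n}{(m_n-p_n)F_n}\right\}.
\end{equation}
Both inequalities of Lemma~\ref{lem:two} can be read from this formula.

\begin{thm}\label{thm:eb}
The empirical Bayesian model has a consistent posterior if and only if
\eqref{eq:star} holds.
\end{thm}

\subsection{Interpretations and Implications}

The two inequalities explain the form of \eqref{eq:star}. The bound on the
mean keeps $sD_n$ bounded in probability, so the spread of the posterior
always vanishes and only the bias $s\,d_n$ matters. When $\alpha>0$, the
two bounds together show that a median of $s$ has order $1/(1+D_n)$. The
bias therefore has order $d_n/(1+D_n)$. Also, Lemma~\ref{lem:two} applies
to every data sequence allowed by Lemma~\ref{lem:data}. So when
\eqref{eq:star} fails, the posterior fails to concentrate at $\bo$ with
$P_0$-probability one.

\section{Hyper-$g$-Prior Hierarchical Model}

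Now give $g$ a hyperprior, and write the induced prior density of $s$ as
\begin{equation}\label{eq:prior}
\pi_n(s)\propto s^{c/2-2}\,w_n(s),\qquad 0<s<1,
\end{equation}
with $c$ a real constant. Put $q_n=p_n+c-2$. By \eqref{eq:lik}, the
posterior density of $s$ is
\begin{equation}\label{eq:f}
f_n(s)\propto s^{q_n/2-1}(1+sF_n)^{-m_n/2}\,w_n(s),\qquad 0<s<1.
\end{equation}

\begin{lem}\label{lem:hyper}
Suppose that, for all large $n$, we have $q_n>0$ and the function
$w_n:(0,1)\to(0,1]$ is differentiable and nonincreasing, with
$(\log w_n)'\ge-2n$ on $(0,1/2]$. Then \eqref{eq:mean} and
\eqref{eq:median} hold for some $K$ and all large $n$.
\end{lem}

The hyper-$g$-prior of \citet{LPMCB} has density proportional to
$(g+1)^{-c/2}$. As $|dg/ds|=s^{-2}$, it is the case $w_n\equiv1$ of
\eqref{eq:prior}. By \eqref{eq:f}, its posterior is proper exactly when
$p_n+c>2$. This must hold for large $n$ if consistency is to have a
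meaning, and we place no other restriction on $c$. It holds for every real
$c$ if $p_n\to\infty$.

\begin{thm}\label{thm:hyperg}
The hyper-$g$-prior model has a consistent posterior if and only if
\eqref{eq:star} holds.
\end{thm}

\subsection{Interpretations and Implications}

The agreement between Theorems~\ref{thm:eb} and~\ref{thm:hyperg} is visible
in the law of $sF_n$. In the empirical Bayesian model, $sF_n$ is the number
$p_n/(m_n-p_n)$, capped at $F_n$. Under the hyper-$g$-prior, it is a ratio
$\chi^2_{q_n}/\chi^2_{m_n-q_n}$ of independent variables, conditioned to
lie below $F_n$.

\section{Zellner-Siow Hierarchical Model}

The hyperprior of \citet{ZS} has density proportional to
$g^{-3/2}e^{-n/(2g)}$. Substituting $g=(1-s)/s$ puts it in the form
\eqref{eq:prior}, with
\begin{equation}\label{eq:zs}
c=3,\qquad w_n(s)=(1-s)^{-3/2}\exp\left\{-\frac{ns}{2(1-s)}\right\}.
\end{equation}
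This weight also satisfies the hypotheses of Lemma~\ref{lem:hyper}.

\begin{thm}\label{thm:zs}
The Zellner-Siow model has a consistent posterior if and only if
\eqref{eq:star} holds.
\end{thm}

\subsection{Interpretations and Implications}

Sufficiency in Theorem~\ref{thm:zs} is the fourth theorem of SKG, and
necessity answers their open question. For example, let $\alpha>0$, and let
$\gn-\bo$ be a fixed nonzero vector padded with zeros. The choice $g_n=n$
is consistent by Theorem~\ref{thm:fixed}. The Zellner-Siow prior also puts
$g$ on the scale of $n$, but it is inconsistent. The likelihood overrides
the hyperprior: by \eqref{eq:median}, at least half the posterior mass lies
on $g+1\le10(1+F_n)/\alpha$, and here $F_n$ is bounded.

Other hyperpriors can be checked in the same way. The hyper-$g/n$ prior of
\citet{LPMCB}, proportional to $(1+g/n)^{-c/2}$ with $2<c\le4$, has
$w_n(s)=\{1+(n-1)s\}^{-c/2}$. Since $-2n\le(\log w_n)'\le0$, condition
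\eqref{eq:star} is necessary and sufficient for this prior as well.

\section{Summary}

Posterior consistency under a $g$-prior is decided by the two limits
\eqref{eq:criterion} for the factor $s=1/(g+1)$. For nonrandom $g$, these
limits are the conditions of the theorem. For the empirical Bayesian,
hyper-$g$ and Zellner-Siow models, a bound on the posterior mean of $s$
shows that \eqref{eq:star} is sufficient, and a bound on its median shows
that \eqref{eq:star} is necessary. This recovers the four theorems of SKG
and completes the characterization for the Zellner-Siow prior.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Taking $t^2=2\lmax(M+1)\ell_n$ in \eqref{eq:tail} gives a bound of at most
$2^{-M}$ for each $M>0$. Thus $\supn{\Z}^2/\ell_n$ is bounded in
probability, which proves sufficiency.

Conversely, suppose $\supn{\mun+\tau_n\Z}\to0$ in probability. The vector
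$\mun-\tau_n\Z$ has the same law as $\mun+\tau_n\Z$. Taking their half-sum
and half-difference shows that $\supn{\mun}\to0$ and $\tau_n\supn{\Z}\to0$
in probability.

By (A3), $\Z$ has the law of $\lmin^{1/2}\bm{G}+\bm{H}$, where $\bm{G}$ is
a standard normal vector and $\bm{H}$ is an independent normal vector.
Given $\bm{H}$, the coordinates of this sum are independent. Among
intervals of a given length, the one centered at zero has the largest
standard normal probability. Therefore
\[
P(\supn{\Z}^2\le\lmin\ell_n)
\le P(\chi^2_1\le\ell_n)^{p_n}
\le P(\chi^2_2\le2\ell_n)^{p_n/2}
=\Big(1-\frac1{2p_n}\Big)^{p_n/2}\le e^{-1/4}.
\]
The second inequality holds because two independent $\chi^2_1$ variables
that are each at most $\ell_n$ have sum at most $2\ell_n$. By the
independence of $\tau_n$ and $\Z$, for each $\epsilon>0$,
\[
(1-e^{-1/4})\,P(\tau_n^2\ell_n>\epsilon)
\le P(\tau_n^2\supn{\Z}^2>\lmin\epsilon)\to0.\qedhere
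\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
All limits are in posterior probability. By \eqref{eq:post}, $\bn-\bo$ has
the law of $\mun+\tau_n\Z$, with $\Z$ as in Lemma~\ref{lem:gauss} and
\[
\mun=s(\gn-\bo)+(1-s)(\bh-\bo),\qquad
\tau_n^2=\frac{S_n+b}{V_n}\cdot\frac{(1-s)(1+sF_n)}{n}.
\]
By \eqref{eq:limits}, $\supn{\mun}\to0$ if and only if $s\,d_n\to0$.
Since $V_n\sim\chi^2_{m_n}$, we have $V_n/n\to1$, and so
$(S_n+b)/V_n\to(1-\alpha)\sigma_0^2>0$. As $\ell_n/n\to0$, it follows that
$\tau_n^2\ell_n\to0$ if and only if $s(1-s)F_n\ell_n/n\to0$. By
\eqref{eq:compare} and $r_n\ell_n/n\to0$, this is equivalent to the same
limit with $D_n$ in place of $F_n$. Now apply Lemma~\ref{lem:gauss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
By \eqref{eq:compare}, \eqref{eq:mean} and $s\le1$, for large $n$,
\[
E_n(sD_n)\le C(Kp_n/n+r_n)\to C(K+\sigma_0^2)\,\alpha.
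\]
Since $\ell_n/n\to0$, Markov's inequality shows that the second limit in
\eqref{eq:criterion} always holds. By Lemma~\ref{lem:criterion}, it remains
to show that \eqref{eq:star} is equivalent to $s\,d_n\to0$ in posterior
probability.

Assume \eqref{eq:star}. If $\alpha=0$, then
$E_n(s^2d_n^2)\le E_n(sD_n)\to0$. If $\alpha>0$, then
\[
E_n(s\,d_n)\le\frac{d_n}{1+D_n}\,\{1+E_n(sD_n)\}\to0.
\]
Conversely, if $s\,d_n\to0$ in posterior probability, then
\eqref{eq:median} forces $\eta_nd_n\to0$. This gives \eqref{eq:star},
because $1+F_n=O(1+D_n)$ by Lemma~\ref{lem:data}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
By (A2), for all large $n$,
\[
\frac{\alpha}{10}\le\frac{p_n}{m_n-p_n}\le\frac{2}{1-\alpha}\cdot\frac{p_n}{n}.
\]
In view of \eqref{eq:eb}, the right inequality gives \eqref{eq:mean}. The
left one gives $\hat s_n\ge\eta_n$, and hence \eqref{eq:median}. Apply
Lemma~\ref{lem:two}.
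\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
\emph{The mean.} Take $n$ large enough that $m_n-q_n>2$, and let $B$ have
density proportional to $x^{q_n/2-1}(1+x)^{-m_n/2}$ on $(0,\infty)$. This
is the law of a ratio $\chi^2_{q_n}/\chi^2_{m_n-q_n}$ of independent
variables, so $E(B)=q_n/(m_n-q_n-2)$. Put $h(x)=w_n(x/F_n)$ for $x<F_n$,
and $h(x)=0$ otherwise. The function $h$ is bounded and nonincreasing.
Hence, for an independent copy $B'$ of $B$,
\[
2\operatorname{Cov}(B,h(B))=E[(B-B')\{h(B)-h(B')\}]\le0,
\]
which is Chebyshev's covariance inequality. Substituting $x=sF_n$ in
\eqref{eq:f} now gives
\[
E_n(sF_n)=\frac{E[Bh(B)]}{E[h(B)]}\le E(B)
=\frac{q_n}{m_n-q_n-2}=O(p_n/n).
\]

\emph{The median.} There is nothing to prove if $\alpha=0$. Otherwise, take
$n$ large enough that $5(q_n-2)\ge4\alpha n$ and $m_n\le4n$. For
$0<s\le2\eta_n$ we have $s\le1/2$ and $(q_n-2)/s\ge4n(1+F_n)$. Therefore
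\[
2(\log f_n)'(s)=\frac{q_n-2}{s}-\frac{m_nF_n}{1+sF_n}+2(\log w_n)'(s)
\ge4n(1+F_n)-4nF_n-4n=0.
\]
So $f_n$ is nondecreasing on $(0,2\eta_n]$. It follows that
$P_n(s<\eta_n)\le P_n(\eta_n\le s\le2\eta_n)$, which implies
\eqref{eq:median}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyperg}]
Apply Lemma~\ref{lem:hyper} with $w_n\equiv1$, and then
Lemma~\ref{lem:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zs}]
For \eqref{eq:zs} we have $q_n=p_n+1>0$, $w_n(0+)=1$, and
\[
(\log w_n)'(s)=-\frac{n-3(1-s)}{2(1-s)^2}.
\]
For $n\ge3$, this is negative on $(0,1)$ and at least $-2n$ on $(0,1/2]$.
Apply Lemma~\ref{lem:hyper}, and then Lemma~\ref{lem:two}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{A55}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities.
\emph{Proceedings of the American Mathematical Society}, 6, 170--176.

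\bibitem[Armagan et~al.(2013)]{ADLBS}
Armagan, A., Dunson, D.~B., Lee, J., Bajwa, W.~U., and Strawn, N. (2013).
Posterior consistency in linear models under shrinkage priors.
\emph{Biometrika}, 100, 1011--1018.

\bibitem[Bontemps(2011)]{B11}
Bontemps, D. (2011). Bernstein-von Mises theorems for Gaussian regression
with increasing number of regressors.
\emph{Annals of Statistics}, 39, 2557--2584.

\bibitem[George and Foster(2000)]{GF}
George, E.~I. and Foster, D.~P. (2000). Calibration and empirical Bayes
variable selection. \emph{Biometrika}, 87, 731--747.

\bibitem[Ghosal(1999)]{G99}
Ghosal, S. (1999). Asymptotic normality of posterior distributions in
high-dimensional linear models. \emph{Bernoulli}, 5, 315--331.

\bibitem[Liang et~al.(2008)]{LPMCB}
Liang, F., Paulo, R., Molina, G., Clyde, M.~A., and Berger, J.~O. (2008).
Mixtures of $g$ priors for Bayesian variable selection.
\emph{Journal of the American Statistical Association}, 103, 410--423.

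\bibitem[Maruyama and Strawderman(2005)]{MS}
Maruyama, Y. and Strawderman, W.~E. (2005). A new class of generalized Bayes
minimax ridge regression estimators.
\emph{Annals of Statistics}, 33, 1753--1770.

\bibitem[P\'olya(1949)]{P49}
P\'olya, G. (1949). Remarks on computing the probability integral in one and
two dimensions. In \emph{Proceedings of the Berkeley Symposium on
Mathematical Statistics and Probability}, 63--78. University of California
Press.

\bibitem[Shang and Clayton(2011)]{SC}
Shang, Z. and Clayton, M.~K. (2011). Consistency of Bayesian linear model
selection with a growing number of parameters.
\emph{Journal of Statistical Planning and Inference}, 141, 3463--3474.

\bibitem[Sparks, Khare and Ghosh(2015)]{SKG}
Sparks, D.~K., Khare, K., and Ghosh, M. (2015). Necessary and sufficient
conditions for high-dimensional posterior consistency under $g$-priors.
\emph{Bayesian Analysis}, 10, 627--664. arXiv:1509.01060.

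\bibitem[Strawderman(1971)]{S71}
Strawderman, W.~E. (1971). Proper Bayes minimax estimators of the
multivariate normal mean.
\emph{Annals of Mathematical Statistics}, 42, 385--388.

\bibitem[Zellner(1986)]{Z86}
Zellner, A. (1986). On assessing prior distributions and Bayesian regression
analysis with $g$-prior distributions. In \emph{Bayesian Inference and
Decision Techniques: Essays in Honor of Bruno de Finetti}, 233--243.
North-Holland.

\bibitem[Zellner and Siow(1980)]{ZS}
Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected
regression hypotheses. In \emph{Bayesian Statistics: Proceedings of the
First International Meeting}, 585--603. Valencia University Press.

\end{thebibliography}

\end{document}
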